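# Minimax Family-Wise Separation Rates for one-sided hypotheses under any known Gaussian correlation and any support constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simultaneous testing of $n$ one-sided hypotheses $f_i\le 0$ on the mean of a standardized Gaussian vector whose correlation matrix is known but arbitrary. The class of alternatives requires the false hypotheses to be contained in some member of an arbitrary collection $\mathcal S$ of sets. We prove that the minimax Family-Wise Separation Rate, as defined by Fromont, Lerasle and Reynaud-Bouret [*Ann. Statist.* **44** (2016) 2533–2563], is
$$1+s(\cup\mathcal S)+\max_{A\in\mathcal S}w(A),$$
up to constants depending only on the error levels. Here $w$ is the Gaussian width and $s$ is Sudakov's entropy functional. The order is unchanged if only the False Discovery Rate is controlled. One multiple test achieves this rate for all the collections with a given union. It penalizes, at each scale of the correlation structure, the regions whose maximum is unstable under additional noise. For some correlation matrices, it improves on every monotone procedure, including min-$p$, by a factor of order $\ln\ln n$.

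*Key words and phrases.* Multiple testing, Family-Wise Error Rate, separation rate, dependence, adaptive test, majorizing measures.

## 1. Introduction

The first kind error of a multiple test can be controlled under any known dependence between the test statistics, for instance by the min-$p$ procedures of Westfall and Young [19] and Romano and Wolf [16]. Much less is known about the second kind error. How large must a signal be before it can be discovered, and how does the answer depend on the correlations and on the configuration of the other signals?

Fromont, Lerasle and Reynaud-Bouret [5] made this question precise. Their *Family-Wise Separation Rate* (FWSR) is the smallest distance beyond which all the false hypotheses are rejected with a prescribed probability. They found its minimax order over sparse alternatives when the Gaussian errors are independent, and when they are identical within independent blocks. They observed that adaptation to sparsity is free in their examples. They left open the treatment of less extreme dependence, of more complex classes of alternatives and of the False Discovery Rate (FDR) of Benjamini and Hochberg [3], and suggested that new optimal tests might be needed.

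The other optimality results known to us restrict either the procedures or the dependence. Lehmann, Romano and Shaffer [10] work within a class of monotone procedures. Meinshausen, Maathuis and Bühlmann [13] compare the Westfall–Young method with an oracle threshold under block dependence. Abraham, Castillo and Roquain [1] obtain the sharp boundary for the sum of the FDR and the false negative rate under independence, and Rabinovich, Jordan and Wainwright [14] give lower bounds in particular dependent models. Gao and Stoev [6] study support recovery by thresholding when the maxima of the errors behave as under independence. For the test of a single global null hypothesis, Hall and Jin [7] and Kotekal and Gao [9] treat specific families of covariance matrices.

Our purpose is to solve the problem, up to constants, for one-sided hypotheses, every known Gaussian correlation matrix, and every class obtained by prescribing which sets may contain the false hypotheses. The answer separates two costs. A set that may be entirely false costs its Gaussian width. Not knowing which set it is costs only Sudakov's functional of the union, however many sets are possible. Adaptation over the classes with a given union is free, and FDR control does not change the order of the rate.

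The lower bounds are short. They use Fano's inequality and a Gaussian prior proportional to the noise, a device that Maiti, Xu and Jamieson [11] also use to obtain a Gaussian width lower bound in best-arm identification.

The main contribution is the upper bound. Its difficulty is that the noise at a true hypothesis can be much larger than the signals to be discovered. Such a large value, however, has to build up over many scales of the correlation structure. We detect it along the way, through the instability of local maxima. All the scales must be examined on the same data, so the resulting penalties are themselves exposed to selection bias. The key step shows, by Talagrand's majorizing measure theorem [17], that the total fluctuation of suitable *squared* penalties over any set is controlled by the Gaussian width of that set.

Some ingredients have precedents. We screen and then test, as Wasserman and Roeder [18] do, after splitting the data with auxiliary noise (see Rasines and Young [15]). Stability as a protection against selection bias appears in Meinshausen and Bühlmann [12] and Bassily et al. [2], and peeling over localized sets is classical (see Koltchinskii [8]). Our test comes from simultaneous confidence bounds close in spirit to those of Zrnic and Fithian [20]. Their correction for the largest observation involves the competitors within a multiple of the global simultaneous quantile, whereas our localization radius solves a fixed-point inequality.

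Section 2 contains the notation and the Gaussian tools. The minimax rates, the adaptive test and the comparison with monotone procedures are presented in Section 3. Section 4 discusses what remains open, and the proofs are gathered in Section 5.

## 2. Preliminaries

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\#A$ for the cardinality of $A$. The letter $C$ denotes a numerical constant whose value may change from one statement to another, and $a\asymp b$ means that $a/b$ lies between two positive numerical constants.

### 2.1. Multiple tests and their error criteria

We observe
$$X=f+\varepsilon,\qquad f\in\mathbb R^n,\qquad \varepsilon\sim\mathcal N(0,\Gamma),$$
where $\Gamma$ is a known, possibly singular, correlation matrix. The distribution of $X$ is denoted by $P_f$. We test the hypotheses $H_i=\{P_f,\ f_i\le0\}$, and identify sets of hypotheses with subsets of $[n]$. For any $\ell_q$ distance between means, $P_f$ is at distance $(f_i)_+$ from $H_i$. The false hypotheses, and those at distance at least $r>0$, are thus
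$$\mathcal F(f)=\{i,\ f_i>0\},\qquad \mathcal F_r(f)=\{i,\ f_i\ge r\}.$$

A multiple test is a set $\mathcal R=\mathcal R(X)\subset[n]$ of rejected hypotheses. Its Family-Wise Error Rate and False Discovery Rate are
$$\mathrm{FWER}(\mathcal R)=\sup_{f\in\mathbb R^n}P_f\big(\mathcal R\not\subset\mathcal F(f)\big),\qquad \mathrm{FDR}(\mathcal R)=\sup_{f\in\mathbb R^n}\mathbb E_f\frac{\#(\mathcal R\setminus\mathcal F(f))}{1\vee\#\mathcal R}.$$
Following [5], its separation rates over a class $\mathcal Q$ are
$$\mathrm{FWSR}^\beta(\mathcal R,\mathcal Q)=\inf\Big\{r>0,\ \inf_{P_f\in\mathcal Q}P_f\big(\mathcal F_r(f)\subset\mathcal R\big)\ge1-\beta\Big\},$$
$$w\mathrm{FWSR}^\beta(\mathcal R,\mathcal Q)=\inf\Big\{r>0,\ \inf_{P_f\in\mathcal Q,\ \mathcal F_r(f)\ne\varnothing}P_f(\mathcal R\neq\varnothing)\ge1-\beta\Big\}.$$
Clearly $\mathrm{FDR}\le\mathrm{FWER}$ and $w\mathrm{FWSR}^\beta\le\mathrm{FWSR}^\beta$. The minimax rate $m\mathrm{FWSR}^{\alpha,\beta}(\mathcal Q)$ is the infimum of $\mathrm{FWSR}^\beta(\mathcal R,\mathcal Q)$ over the tests such that $\mathrm{FWER}(\mathcal R)\le\alpha$.

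Given a nonempty collection $\mathcal S$ of nonempty subsets of $[n]$, with union $\cup\mathcal S$, we consider
$$\mathcal P_{\mathcal S}=\{P_f,\ \mathcal F(f)\subset A\text{ for some }A\in\mathcal S\}.$$
The sets of cardinality $k$ give the class $\mathcal P_k$ with at most $k$ false hypotheses. Intervals, unions of groups and connected subsets of a graph give structured classes.

### 2.2. Gaussian width and Sudakov's functional

Write $\varepsilon_i=\langle t_i,Z\rangle$, where the $t_i$ are unit vectors and $Z$ is standard Gaussian. We endow $[n]$ with the pseudo-distance
$$\delta(i,k)=\|t_i-t_k\|=\sqrt{2(1-\Gamma_{ik})}\le2,$$
whose closed balls are denoted by $B(c,\eta)$. A set is $\eta$-separated if its distinct elements are at distance larger than $\eta$. For a nonempty $A\subset[n]$, let $N(A,\eta)$ be the largest cardinality of an $\eta$-separated subset of $A$, and set
$$w(A)=\mathbb E\max_{i\in A}\varepsilon_i,\qquad s(A)=\sup_{\eta>0}\eta\sqrt{\ln N(A,\eta)}.$$
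We put $w(\varnothing)=0$, $w_\Gamma=w([n])$ and $s_\Gamma=s([n])$. Sudakov's inequality states that $s(A)\le Cw(A)$.

Two classical results are needed. By Gaussian concentration ([4], Theorems 3.20 and 5.6), an $a$-Lipschitz function $\zeta$ of $Z$ satisfies, for $x\ge0$,
$$\mathbb P(\zeta>\mathbb E\zeta+ax)\le e^{-x^2/2},\qquad \mathrm{Var}(\zeta)\le a^2.\tag{1}$$
By the majorizing measure theorem ([17], Theorem 2.4.1), every nonempty $U\subset[n]$ has nonempty subsets $U_m$, $m\ge0$, such that
$$\#U_m\le2^{2^m},\qquad \max_{i\in U}\sum_{m\ge0}2^{m/2}\delta(i,U_m)\le Cw(U).\tag{2}$$

For $j\ge0$, let $\eta_j=2\cdot10^{-j}$ and fix a maximal $\eta_j$-separated subset $T_j$ of $[n]$. Every index is within $\eta_j$ of $T_j$, and $\#T_j\le\exp(s_\Gamma^2/\eta_j^2)$. We call $c'\in T_{j+1}$ a *child* of $c\in T_j$ if $\delta(c,c')\le11\eta_{j+1}$. As $c'$ ranges over the children of $c$, the balls $B(c',\eta_{j+1})$ cover $B(c,\eta_j)$, and each $B(c',2\eta_{j+1})$ is contained in $B(c,2\eta_j)$.

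**Lemma 1.** *For each $j\geq0$, consider at most $\exp(2s_\Gamma^2/\eta_j^2)$ functions of a standard Gaussian vector, all $a\eta_j$-Lipschitz and with nonpositive means. The supremum of their positive parts, taken over all the functions and all $j$, has expectation at most $3a(1+s_\Gamma)$.*

## 3. Main results

### 3.1. Minimax Family-Wise Separation Rates

Set
$$r_{\mathcal S}=1+s(\cup\mathcal S)+\max_{A\in\mathcal S}w(A).$$

**Theorem 2.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There exist a numerical constant $C$, and a constant $c_{\alpha,\beta}>0$ depending only on $\alpha+\beta$, such that for every $n$, every known correlation matrix $\Gamma$ and every collection $\mathcal S$,*
$$c_{\alpha,\beta}\,r_{\mathcal S}\ \le\ m\mathrm{FWSR}^{\alpha,\beta}(\mathcal P_{\mathcal S})\ \le\ C\Big(r_{\mathcal S}+\sqrt{\ln(1/(\alpha\beta))}\Big).$$
*The upper bound is achieved by a multiple test that depends on $\mathcal S$ only through $\cup\mathcal S$. The lower bound also holds for $w\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_{\mathcal S})$, for every $\mathcal R$ such that $\mathrm{FDR}(\mathcal R)\le\alpha$.*

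*Comments.*

(i) One test is minimax, up to constants, over all the classes with $\cup\mathcal S=[n]$ simultaneously. Thus neither the number nor the arrangement of the false hypotheses has to be known, whatever the correlations.

(ii) Suppose that $\cup\mathcal S=[n]$. Independent errors give $r_{\mathcal S}\asymp1+\sqrt{\ln n}$, and $T$ independent blocks of identical errors give $r_{\mathcal S}\asymp1+\sqrt{\ln T}$. These are the one-sided counterparts of the rates in [5]. A common correlation $\varrho\ge0$ gives $r_{\mathcal S}\asymp1+\sqrt{(1-\varrho)\ln n}$. In general the rate does depend on $\mathcal S$, as Proposition 6 shows.

(iii) The four minimax problems obtained by combining the FWER or the FDR with the weak or the strong separation rate have the same order. This does not contradict the known benefits of FDR control, which concern constants, other second kind criteria, or classes in which many signals are guaranteed to be present.

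(iv) The upper bound extends to the point hypotheses $f_i=0$, by applying the test to $(X,-X)$. This increases $s$ by at most $2$, and replaces $w(A)$ by at most $2w(A)+1$. The lower bound uses negative means under the true hypotheses, and we do not claim it for point hypotheses.

### 3.2. An adaptive multiple test

The construction involves two numerical constants $K$ and $\kappa$, fixed in Section 5.3. Let $J\ge1$ be such that $3\eta_J$ is smaller than every positive value of $\delta$. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $\mathbb E'$ denote expectation with respect to $\varepsilon'$ alone.

*Penalized scores.* Given $x\in\mathbb R^n$ and $\omega\ge1$, set $\rho=\kappa\omega$ and $x^J=x$. For $j=J-1,\dots,0$, perform the following steps.

1. For each $c\in T_j$, compute the local maximum and its perturbed version,
$$M_{j,c}=\max_{i\in B(c,2\eta_j)}x_i^{j+1},\qquad F_{j,c}=\mathbb E'\max_{i\in B(c,2\eta_j)}\big(x_i^{j+1}+K\varepsilon'_i\big).$$
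2. Measure the instability of this maximum by
$$g_{j,c}=1\wedge\Big(\frac{F_{j,c}-M_{j,c}}{\rho}-1\Big)_+ .$$
3. For each $i\in[n]$, set
$$b_j(i)=\max_{c\in T_j}\ g_{j,c}\Big[1\wedge\Big(2-\frac{\delta(i,c)}{\eta_j}\Big)_+\Big],\qquad x_i^j=x_i^{j+1}-\rho\,b_j(i)^2.$$

The output $x^0$ is the vector of *scores* of $x$ with parameter $\omega$. Adding a constant to all the coordinates of $x$ adds the same constant to the scores. The next result says that the scores rank the strong signals above all the true hypotheses, even when $w_\Gamma$ is much larger than $\rho$.

**Proposition 3.** *Let $\omega\ge1+s_\Gamma$ and $u\in\mathbb R$. Assume that $A=\{i,\ f_i>u\}$ is nonempty and that $w(A)\le\omega$. Then, with $P_f$-probability at least $1-3e^{-2\omega^2}$,*
$$\{i,\ f_i\ge u+5\rho\}\ \subset\ \{i,\ X_i^0\ge u+4\rho\}\ \subset\ A.$$

*From scores to confidence bounds.* Given $\gamma\in(0,1)$, let
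$$\omega_0=2+s_\Gamma+\sqrt{\ln(1/\gamma)},\qquad \mathcal W=\{2^m\omega_0,\ m\ge0\}.$$
With a further independent copy $\varepsilon^*$ of $\varepsilon$, form
$$Y=(X+\varepsilon^*)/\sqrt2,\qquad \widetilde Y=(X-\varepsilon^*)/\sqrt2.$$
These vectors are independent, with distribution $P_{f/\sqrt2}$. For each $\omega\in\mathcal W$, compute the scores $Y^0$ with parameter $\omega$, and define
$$L_\omega=\big\{i,\ w(\{k,\ Y_k^0\ge Y_i^0\})\le\omega\big\},\qquad \hat\omega_i=\min\{\omega\in\mathcal W,\ i\in L_\omega\}.$$
The minimum exists because $L_\omega=[n]$ when $\omega\ge w_\Gamma$. Finally, let $\underline f_i$ be the smallest conditional median, given $X$, of $\sqrt2(\widetilde Y_i-3\hat\omega_i)$. It is a function of $X$ alone.

**Theorem 4.** *There is a numerical constant $C$ with the following property. For $f\in\mathbb R^n$ and $i\in[n]$, define*
$$\omega_i(f)=\inf\big\{\omega\ge\omega_0,\ w(\{k,\ f_k>f_i-C\omega\})\le\omega\big\}.$$
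*For every known correlation matrix $\Gamma$ and every $f$, with $P_f$-probability at least $1-\gamma$,*
$$f_i-C\omega_i(f)\le\underline f_i\le f_i\qquad\text{for all }i\in[n].$$

*Comments.*

(i) The test of Theorem 2 is $\mathcal R=\{i,\ \underline f_i>0\}$, with $\gamma=\alpha\wedge\beta$, computed from the coordinates in $\cup\mathcal S$.

(ii) Theorem 4 is an oracle inequality at each $f$. Beyond $\omega_0$, a coordinate pays only for the width of the coordinates whose means are above its own or slightly below it.

### 3.3. Monotone procedures and a factorial example

Call a multiple test *monotone* if $\mathcal R(x)\subset\mathcal R(x')$ whenever $x\le x'$ coordinatewise. The Bonferroni, Holm, min-$p$ and Benjamini–Hochberg procedures based on one-sided $p$-values are monotone. Let $\mathcal R_{\rm mp}$ be the single-step min-$p$ procedure, which rejects $H_i$ when $X_i$ exceeds the $(1-\alpha)$-quantile of $\max_k\varepsilon_k$.

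**Proposition 5.** *Let $\alpha,\beta\in(0,1/2)$ and $\cup\mathcal S=[n]$. Every monotone test with $\mathrm{FDR}(\mathcal R)\le\alpha$ satisfies*
$$\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_{\mathcal S})\ge w_\Gamma-1.$$
*Moreover,*
$$\mathrm{FWSR}^\beta(\mathcal R_{\rm mp},\mathcal P_{\mathcal S})\le2w_\Gamma+\sqrt{2\ln(1/\alpha)}+\sqrt{2\ln(1/\beta)},\qquad w_\Gamma\le C(1+s_\Gamma)\ln\ln(16n).$$

Over these classes and at fixed levels, the ratio of the rate of min-$p$ to the minimax rate is therefore of order $(1+w_\Gamma)/r_{\mathcal S}$. It is at most of order $\ln\ln n$, and the next example attains this order.

Index the hypotheses by the cells $i=(i_1,\dots,i_L)$ of a layout with $L$ factors, the $l$th of which has $n_l=2^{4^l}$ levels. Thus $n=n_1\cdots n_L$. Let
$$\varepsilon_i=a\xi_0+\sum_{l=1}^L2^{-l}\xi_{l,i_l},\qquad a^2=1-\sum_{l=1}^L4^{-l},$$
where the $\xi$'s are independent standard Gaussian variables.

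**Proposition 6.** *In this model, $s_\Gamma\le2$ and $w_\Gamma\asymp\ln\ln n$. If $\mathcal S$ consists of all the sets of cardinality $k$, then $r_{\mathcal S}\asymp\ln\ln(16k)$. If $\mathcal S$ consists of the sets obtained by fixing all the factors but $h$ of them, then $r_{\mathcal S}\asymp1+h$.*

For $h=1$, as many as $n_L\ge n^{3/4}$ hypotheses may be false. The minimax rate is nevertheless bounded, while the rate of every monotone procedure tends to infinity with $L$. In particular, the number of false hypotheses does not determine the difficulty of the problem.

## 4. Perspectives

The numerical constants in our construction are large, and its gain over min-$p$ grows slowly with $n$. Its role is to establish the minimax rate, and a practical calibration remains to be found. It also uses the correlation matrix, both to split the data and to build the scores. The effect of estimating this matrix is not studied here.

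For point hypotheses with exactly sparse means, the zero coordinates can reveal part of the noise. Our upper bound still applies, but a matching characterization for arbitrary correlations remains open. Non-Gaussian errors raise a different difficulty, since the proof applies concentration to nonconvex functions of the noise.

## 5. Proofs of the main results

### 5.1. Proof of Lemma 1

By (1) and a union bound, the supremum exceeds $a(2s_\Gamma+x)$ with probability at most
$$\sum_{j\ge0}\exp\Big(\frac{2s_\Gamma^2}{\eta_j^2}-\frac{(2s_\Gamma+x)^2}{2\eta_j^2}\Big)\le\sum_{j\ge0}e^{-x^2/(2\eta_j^2)}.$$
The integral of the right-hand side over $x\ge0$ is $\sqrt{\pi/2}\sum_j\eta_j<3$. ∎

### 5.2. Proof of Theorem 2

*Upper bound.* We use Theorem 4, which is proved independently below. Discarding the other coordinates, and never rejecting them, we may assume that $\cup\mathcal S=[n]$. Take $\gamma=\alpha\wedge\beta$ and $\mathcal R=\{i,\ \underline f_i>0\}$. Then $\mathrm{FWER}(\mathcal R)\le\alpha$.

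Let $P_f\in\mathcal P_{\mathcal S}$ and $\omega=\omega_0\vee\max_{A\in\mathcal S}w(A)$, and let $C$ be the constant of Theorem 4. If $f_i>C\omega$, then $\{k,\ f_k>f_i-C\omega\}\subset\mathcal F(f)$, so $\omega_i(f)\le\omega$. With probability at least $1-\beta$, all such $i$ therefore satisfy $\underline f_i>0$. Hence $\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_{\mathcal S})\le C\omega$.

*Lower bound.* Set $p=1-\alpha-\beta$ and $I=\cup\mathcal S$. Let $\mathrm{FDR}(\mathcal R)\le\alpha$ and $r>w\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_{\mathcal S})$. Draw $\hat\imath$ uniformly from $\mathcal R$, choosing it arbitrarily if $\mathcal R$ is empty. Then
$$P_f(f_{\hat\imath}>0)\ge p\qquad\text{whenever }P_f\in\mathcal P_{\mathcal S}\text{ and }\max_if_i\ge r.\tag{3}$$
We bound each term of $r_{\mathcal S}$ in turn.

*The constant term.* Fix $k\in I$. Let $f^0_i=-r\mathbb 1_{\{i\neq k\}}$ and $f^1_i=f^0_i+r\Gamma_{ik}$. All the hypotheses are true under $f^0$, so $P_{f^0}(\mathcal R\ne\varnothing)\le\alpha$. Under $f^1$, only $H_k$ is false and $f^1_k=r$, so $P_{f^1}(\mathcal R\ne\varnothing)\ge1-\beta$. Passing from $f^0$ to $f^1$ amounts to shifting $Z$ by $rt_k$. Pinsker's inequality thus gives
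$$p\le r/2.\tag{4}$$

*The width.* Fix $A\in\mathcal S$, write $w=w(A)$, and suppose that $w\geq20r$. Let $G\sim\mathcal N(0,\Gamma)$ be independent of $\varepsilon$. Consider the prior
$$f_i=G_i-0.85w\quad(i\in A),\qquad f_i=G_i-M\quad(i\notin A).$$
By (1) and Chebyshev's inequality, $\max_Af_i\ge r$ with probability at least $1-100/w^2$. The probability that $\mathcal F(f)\subset A$ tends to one as $M\to\infty$. Hence (3) yields
$$\mathbb P(\hat\imath\in A,\ f_{\hat\imath}>0)\ge p-100/w^2-o(1).$$
On this event,
$$\max_{i\in A}\frac{G_i+\varepsilon_i}2+\frac{G_{\hat\imath}-\varepsilon_{\hat\imath}}2>0.85w.$$
The vector $G-\varepsilon$ is independent of $(G+\varepsilon,\hat\imath)$. The second term is therefore a $\mathcal N(0,1/2)$ variable independent of the first. Their sum has mean $w/\sqrt2$ and variance at most one, so the event has probability at most $50/w^2$. Thus $w^2\le150/p$. In all cases,
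$$w(A)\le20r+13/\sqrt p.\tag{5}$$

*Sudakov's functional.* Let $0<\eta\le2$, and let $U$ be an $\eta$-separated subset of $I\cap B(c,2\eta)$, for some $c\in I$. With $\lambda=2r/\eta^2$, define for $k\in U$
$$f_i^{(k)}=r\mathbb 1_{\{i\in U\}}-\lambda\,\delta(i,k)^2/2=r\mathbb 1_{\{i\in U\}}-\lambda+\lambda\langle t_i,t_k\rangle.$$
Only $H_k$ is false under $f^{(k)}$, and $f^{(k)}_k=r$. By (3), $\hat\imath=k$ with probability at least $p$.

The observation is a fixed function of $\lambda t_k+Z$. The Kullback–Leibler divergence of the law of this vector from that of $\lambda t_c+Z$ is at most $8r^2/\eta^2$. Fano's inequality gives
$$p\ln\#U\le8r^2/\eta^2+\ln2\le(8r^2+3)/\eta^2.$$
Since $I$ is covered by $N(I,2\eta)$ balls of radius $2\eta$,
$$\ln N(I,\eta)\le\ln N(I,2\eta)+\frac{8r^2+3}{p\eta^2}.$$
Iterating, and using $N(I,\eta)=1$ for $\eta\ge2$, we obtain
$$s(I)^2\le\frac{4(8r^2+3)}{3p}.\tag{6}$$
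Inequalities (4), (5) and (6) bound $r_{\mathcal S}/r$ by a function of $p$ alone. ∎

### 5.3. Proof of Proposition 3

By translation we take $u=0$. The scores are computed from $X$, and all the quantities in their construction are viewed as functions of $Z$. Set
$$\Pi_i^j=X_i-X_i^j=\rho\sum_{l=j}^{J-1}b_l(i)^2,\qquad \bar f_{j,c}=\max_{i\in B(c,2\eta_j)}f_i.$$
We begin with three lemmas. The first two hold for all $K>0$ and $\rho\ge1$, with constants that depend on neither.

**Lemma 7.** *For $j<J$, the functions $M_{j,c}-\varepsilon_c$ and $F_{j,c}-\varepsilon_c$ are $3.6\eta_j$-Lipschitz, and $b_j(i)$ is $(8\eta_j/\rho)$-Lipschitz. Moreover, $|b_j(i)-b_j(k)|\le\delta(i,k)/\eta_j$.*

*Proof.* We show at the same time, by downward induction, that $\Pi_i^j$ is $16\eta_j$-Lipschitz. This is true for $\Pi_i^J=0$. Suppose that it holds at level $j+1$. For $i\in B(c,2\eta_j)$, the function $X_i^{j+1}-\varepsilon_c$ then has Lipschitz constant at most $2\eta_j+16\eta_{j+1}=3.6\eta_j$. Maxima and expectations preserve this bound.

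It follows that $g_{j,c}$ and $b_j(i)$ are $(7.2\eta_j/\rho)$-Lipschitz. Since $0\le b_j(i)\le1$, the Lipschitz constant of $\Pi_i^j$ is at most $14.4\eta_j+1.6\eta_j=16\eta_j$. The last assertion follows from the definition of $b_j$ and from $0\le g_{j,c}\le1$. ∎

The next lemma is the reason for squaring the penalties. Define
$$\tilde b_j(i)=b_j(i)-\mathbb Eb_j(i),\qquad D_i=\rho\sum_{j=0}^{J-1}\tilde b_j(i)^2.$$

**Lemma 8.** *There is a numerical constant $C_0\ge1$ such that, for every nonempty deterministic $U\subset[n]$,*
$$\max_{i\in U}(\varepsilon_i+D_i)\le C_0w(U)+R_U,$$
*where $R_U$ is a nonnegative random variable with $\mathbb ER_U^2\le C_0$.*

*Proof.* Take sets $U_m$ as in (2), and let
$$V=\sup_{j<J,\ m\ge0,\ k\in U_m}\Big(\frac{\rho\,|\tilde b_j(k)|}{8\eta_j}-2\cdot2^{m/2}-2\sqrt j\Big)_+.$$
By Lemma 7 and (1), for $x\geq0$,
$$\mathbb P(V>x)\le2\sum_{j,m\ge0}2^{2^m}e^{-2\cdot2^m-2j-x^2/2}\le Ce^{-x^2/2}.$$

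Fix $i\in U$ and write $d_m=\delta(i,U_m)$. For each $j$, let $m(j)$ be the smallest $m\geq0$ such that
$$d_m\le\eta_j^2\,2^{m/2}/\rho.$$
We compare $i$ with its nearest point in $U_{m(j)}$. The last assertion of Lemma 7 gives
$$|\tilde b_j(i)|\le\frac{2d_{m(j)}}{\eta_j}+\frac{8\eta_j}\rho\big(2\cdot2^{m(j)/2}+2\sqrt j+V\big)\le\frac{\eta_j}\rho\big(18\cdot2^{m(j)/2}+16\sqrt j+8V\big).$$
Consequently, as $\rho\ge1$,
$$D_i\le\frac C\rho\sum_{j<J}\eta_j^2\,2^{m(j)}+C(1+V^2).\tag{7}$$

If $m(j)=m\ge1$, minimality gives $\eta_j^2<\rho\,d_{m-1}2^{-(m-1)/2}$. Since the $\eta_j^2$ decrease geometrically,
$$\sum_{j,\ m(j)=m}\eta_j^2\le2\rho\,d_{m-1}2^{-(m-1)/2}.$$
Adding the terms with $m(j)=0$ and using (2), we get
$$\frac1\rho\sum_{j<J}\eta_j^2\,2^{m(j)}\le5+4\sum_{m\ge0}2^{m/2}d_m\le5+Cw(U).$$
By (7), $\max_UD_i\le Cw(U)+C(1+V^2)$. We conclude by taking
$$R_U=\Big|\max_{i\in U}\varepsilon_i-w(U)\Big|+C(1+V^2),$$
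whose second moment is bounded by (1) and the tail bound on $V$. ∎

From now on we set
$$K=8C_0,\qquad C_1=2+4C_0,\qquad C_2=2C_1+252,\qquad \kappa=2C_2+253K.$$
In particular $\rho=\kappa\omega\ge130$. The third lemma shows that a penalized maximum can substantially overshoot the true maximum only if it is unstable.

**Lemma 9.** *For every $j<J$ and $c\in T_j$,*
$$\mathbb EM_{j,c}-\bar f_{j,c}\le\tfrac18\big(\mathbb EF_{j,c}-\bar f_{j,c}\big)+C_1.$$

*Proof.* We drop the subscripts $j,c$, and write $\Phi=\mathbb EF-\bar f$. For $i\in B(c,2\eta_j)$, let
$$u_i=\bar f-f_i+\mathbb E\Pi_i^{j+1}\ge0.$$
For $k\ge0$, let $U^k$ be the deterministic set of these indices for which $u_i\le2^k$. Only the nonempty $U^k$ are considered below. By Jensen's inequality,
$$\Phi\ge\mathbb E'\max_{i\in B(c,2\eta_j)}(-u_i+K\varepsilon'_i)\ge Kw(U^k)-2^k.$$
Hence
$$C_0w(U^k)\le(\Phi+2^k)/8.\tag{8}$$

By Lemma 7 and (1), $\mathbb ED_i\le64\sum_l\eta_l^2/\rho\le2$. Since $(\mathbb Eb_l(i))^2\le2b_l(i)^2+2\tilde b_l(i)^2$, it follows that
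$$\mathbb E\Pi_i^{j+1}\le2\Pi_i^{j+1}+2D_i+2.$$
Together with $f_i\le\bar f$, this gives
$$X_i^{j+1}-\bar f\le-u_i/2+\varepsilon_i+D_i+1.$$

Let $k$ be the smallest integer with $i\in U^k$. Then $u_i/2\ge(2^k-1)/4$. Lemma 8 and (8) yield
$$X_i^{j+1}-\bar f\le\Phi/8+2+\big(R_{U^k}-2^k/8\big).$$
Therefore
$$M-\bar f\le\Phi/8+2+\sum_{k}\big(R_{U^k}-2^k/8\big)_+.$$
Since $(R-a)_+\le R^2/(4a)$ for $a>0$, the sum has expectation at most $\sum_{k\ge0}2C_02^{-k}=4C_0$. ∎

We now prove the proposition in four steps.

*Step 1: a favorable event.* Let
$$\mathcal C=\big\{(l,c),\ 1\le l\le J,\ c\in T_l,\ 2\eta_l<\delta(c,A)\le41\eta_l\big\},$$
and let $\widehat A$ be the union of $A$ and of the centers $c$ appearing in $\mathcal C$. For $j<J$ and $c\in T_j$, set
$$\Delta_{j,c}=F_{j,c}-\varepsilon_c-\bar f_{j,c}-\tfrac87(F_{j,c}-M_{j,c}).$$
Define
$$V_1=\max_{j<J,\ c\in T_j}\Delta_{j,c},\qquad V_2=\max_{j<J,\ c\in T_j,\ c'\text{ child of }c}(\varepsilon_{c'}-\varepsilon_c),\qquad V_3=\max_{i\in\widehat A}|\varepsilon_i|.$$

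We have $\Delta_{j,c}=\frac87(M_{j,c}-\varepsilon_c)-\frac17(F_{j,c}-\varepsilon_c)-\bar f_{j,c}$. This function is $5\eta_j$-Lipschitz by Lemma 7, and its mean is at most $8C_1/7$ by Lemma 9. Lemma 1 therefore gives $\mathbb EV_1\le8C_1/7+15\omega$. It also gives $\mathbb EV_2\le33\omega$.

For $V_3$, compare each center in $\mathcal C$ with a nearest point of $A$. Apply Lemma 1, with $a=41$, to the differences and to their opposites. Since $\mathbb E\max_A|\varepsilon_i|\le1+2w(A)$, we obtain
$$\mathbb EV_3\le1+2w(A)+246\omega\le250\omega.\tag{9}$$

The functions $V_1,V_2,V_3$ have Lipschitz constants at most $10$, $2$ and $1$. By (1), the event
$$V_1\vee V_2\vee V_3\le C_2\omega$$
has probability at least $1-3e^{-2\omega^2}$. We work on this event, with $X$ fixed. Recall that $C_2\omega\le\rho/2$.

*Step 2: the overshoot does not accumulate across scales.* For $j\le J$ and $c\in T_j$, let
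$$\Psi_{j,c}=\mathbb E'\max_{i\in B(c,\eta_j)}\big(X_i^j+K\varepsilon'_i\big)-\varepsilon_c.$$
We prove by downward induction that
$$\Psi_{j,c}\le\bar f_{j,c}+3\rho.\tag{10}$$
For $j=J$, all the points of the ball are at distance zero from $c$, so $\Psi_{J,c}\le\bar f_{J,c}$. Let $j<J$.

If $g_{j,c}<1$, then $F_{j,c}-M_{j,c}<2\rho$. As $X^j\le X^{j+1}$,
$$\Psi_{j,c}\le F_{j,c}-\varepsilon_c\le\bar f_{j,c}+\tfrac{16}7\rho+V_1\le\bar f_{j,c}+3\rho.$$

If $g_{j,c}=1$, then $X_i^j=X_i^{j+1}-\rho$ throughout $B(c,\eta_j)$. For each child $c'$ of $c$, let
$$\zeta_{c'}=\max_{i\in B(c',\eta_{j+1})}\big(X_i^{j+1}+K(\varepsilon'_i-\varepsilon'_c)\big).$$
This is a $12K\eta_{j+1}$-Lipschitz function of the standard Gaussian vector generating $\varepsilon'$. By the induction hypothesis and $\bar f_{j+1,c'}\le\bar f_{j,c}$,
$$\mathbb E'\zeta_{c'}=\Psi_{j+1,c'}+\varepsilon_{c'}\le\bar f_{j,c}+3\rho+\varepsilon_c+V_2.$$
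Lemma 1 now gives
$$\Psi_{j,c}\le\mathbb E'\max_{c'}\zeta_{c'}-\rho-\varepsilon_c\le\bar f_{j,c}+2\rho+C_2\omega+36K\omega\le\bar f_{j,c}+3\rho.$$
This proves (10).

*Step 3: the true hypotheses have small scores.* For $(l,c)\in\mathcal C$, set
$$\chi_{l,c}=\max_{i\in B(c,\eta_l)}\big(X_i^l+K(\varepsilon'_i-\varepsilon'_c)\big).$$
The ball $B(c,2\eta_l)$ does not meet $A$, so $\bar f_{l,c}\le0$. By (10),
$$\mathbb E'\chi_{l,c}=\Psi_{l,c}+\varepsilon_c\le3\rho+V_3<4\rho.\tag{11}$$

We use the following covering property:
$$\begin{gathered}\text{if }j<J\text{ and }0<\delta(i,A)\le4\eta_j,\text{ then}\\ i\in B(c,\eta_l)\text{ for some }(l,c)\in\mathcal C\text{ with }l\ge j+1.\end{gathered}\tag{12}$$
Indeed, let $l$ be the smallest integer at least $j+1$ such that $\delta(i,A)>3\eta_l$. Then $l\le J$ and $\delta(i,A)\le4\eta_{l-1}=40\eta_l$. Any $c\in T_l$ within $\eta_l$ of $i$ is suitable.

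Now let $i\notin A$. If $\delta(i,A)=0$, then $X_i^0\le\varepsilon_i\le V_3<4\rho$. Otherwise, (12) applies with $j=0$, and (11) gives
$$X_i^0\le X_i^l\le\mathbb E'\chi_{l,c}<4\rho.$$
This proves the second inclusion of the proposition.

*Step 4: the strong signals are never penalized.* Let
$$Q=\max_{(l,c)\in\mathcal C}\big(\chi_{l,c}-\mathbb E'\chi_{l,c}\big)_++K\max_{i\in\widehat A}|\varepsilon'_i|,$$
the first term being zero if $\mathcal C$ is empty. Each $\chi_{l,c}$ is $K\eta_l$-Lipschitz. By Lemma 1 and (9),
$$\mathbb E'Q\le253K\omega\le\rho.$$

Consider a ball $B(c,2\eta_j)$, with $j<J$ and $c\in T_j$, that meets $A$. Let $i$ belong to this ball, so that $\delta(i,A)\le4\eta_j$. If $\delta(i,A)=0$, then
$$X_i^{j+1}+K\varepsilon'_i\le M_{j,c}+Q.$$
Otherwise, take $(l,c')\in\mathcal C$ as in (12). Since $X_i^{j+1}\le X_i^l$, inequality (11) gives
$$X_i^{j+1}+K\varepsilon'_i\le\chi_{l,c'}+K\varepsilon'_{c'}\le4\rho+Q.$$
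Taking the maximum over $i$ and then the expectation, we get
$$F_{j,c}\le(M_{j,c}\vee4\rho)+\rho.\tag{13}$$

Finally, let $f_k\ge5\rho$. Then $k\in A$ and $X_k\ge5\rho-V_3\ge4\rho$. Suppose that $X_k^{j+1}=X_k$, as is the case for $j=J-1$. Every ball $B(c,2\eta_j)$ containing $k$ meets $A$ and has $M_{j,c}\ge4\rho$. By (13), it has $g_{j,c}=0$. Thus $b_j(k)=0$ and $X_k^j=X_k$. By induction $X_k^0=X_k\ge4\rho$, which is the first inclusion. ∎

### 5.4. Proof of Theorem 4

Write $\mu=f/\sqrt2$ and fix $\omega\in\mathcal W$. If $L_\omega$ is nonempty, considering its element of lowest score shows that $w(L_\omega)\le\omega$. As $\widetilde Y$ is independent of $L_\omega$, (1) gives
$$|\widetilde Y_i-\mu_i|\le3\omega\quad\text{for all }i\in L_\omega,\tag{14}$$
except with probability at most $2e^{-2\omega^2}$.

Next consider the deterministic set
$$I_\omega=\big\{i,\ w(\{k,\ \mu_k>\mu_i-5\kappa\omega\})\le\omega\big\}.$$
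If it is nonempty, apply Proposition 3 to $Y$, with $u=\min_{i\in I_\omega}\mu_i-5\kappa\omega$. Except with probability at most $3e^{-2\omega^2}$, every $i\in I_\omega$ satisfies
$$\{k,\ Y_k^0\ge Y_i^0\}\subset\{k,\ \mu_k>u\}.$$
The latter set has width at most $\omega$, so
$$I_\omega\subset L_\omega.\tag{15}$$

Thus (14) and (15) hold for all $\omega\in\mathcal W$, outside an event of probability at most
$$5\sum_{m\ge0}e^{-2\cdot4^m\omega_0^2}\le10e^{-2\omega_0^2}\le\gamma/2.$$

Assume that they hold, and take $C=15\kappa$. Let $\omega'$ belong to the set defining $\omega_i(f)$, and choose $\omega\in\mathcal W\cap[\omega',2\omega')$. Since $5\sqrt2\kappa\omega\le C\omega'$, we have $i\in I_\omega$. By (15), $\hat\omega_i\le2\omega'$, and hence $\hat\omega_i\le2\omega_i(f)$. By (14), for all $i$,
$$0\le f_i-\sqrt2\big(\widetilde Y_i-3\hat\omega_i\big)\le6\sqrt2\,\hat\omega_i\le C\omega_i(f).\tag{16}$$

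By Markov's inequality, with $P_f$-probability at least $1-\gamma$, the conditional probability given $X$ that (16) holds for all $i$ exceeds $1/2$. In that case each conditional median $\underline f_i$ belongs to $[f_i-C\omega_i(f),f_i]$. ∎

### 5.5. Proof of Proposition 5

Let $\mathcal R$ be monotone, and let $x>r>\mathrm{FWSR}^\beta(\mathcal R,\mathcal P_{\mathcal S})$. Fix $i$, and take $f_i=r$ and $f_k=-M$ for $k\ne i$. For all large $M$, the event
$$\{X_i\le x,\ X_k\le-M/2\text{ for all }k\neq i\}$$
has $P_f$-probability larger than $\beta$. It therefore contains a point at which $H_i$ is rejected. By monotonicity, and since $M$ is arbitrarily large, $H_i$ is rejected whenever $X_i\ge x$.

This holds for each $i$, so FDR control at $f=0$ gives $\mathbb P(\max_i\varepsilon_i\ge x)\le\alpha<1/2$. Hence $x$ is at least the median of $\max_i\varepsilon_i$. By the variance bound in (1), this median is at least $w_\Gamma-1$.

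For $\mathcal R_{\rm mp}$, (1) bounds the critical value by $w_\Gamma+\sqrt{2\ln(1/\alpha)}$. It also bounds $\max_i(-\varepsilon_i)$ by $w_\Gamma+\sqrt{2\ln(1/\beta)}$ with probability at least $1-\beta$. The second assertion follows.

For the last one, choose $c_j(i)\in T_j$ within $\eta_j$ of $i$. Then $c_{j+1}(i)$ is a child of $c_j(i)$, and $T_0$ is a singleton. Summing the increments up to level $m$, and applying Lemma 1 to each level, we get
$$w_\Gamma\le33m(1+s_\Gamma)+\eta_m\sqrt{2\ln n}.$$
It remains to take $m=\lceil\ln\ln(16n)\rceil$. ∎

### 5.6. Proof of Proposition 6

Two cells that agree on their first $m$ factors are at distance at most $2^{-m}$. Also, $\ln(n_1\cdots n_m)\le4^m$. For $m\geq0$ and $2^{-m}\le\eta<2^{1-m}$, we therefore have $\ln N([n],\eta)\le4^m$. This gives $s_\Gamma\le2$.

Since $2^{-l}\mathbb E\max_{q\le n_l}\xi_{l,q}\asymp1$, a set obtained by fixing all the factors but $h\geq1$ has width of order $h$. This proves the last assertion, and shows that $w_\Gamma\asymp L\asymp\ln\ln n$.

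If $\#A=k$, then
$$w(A)\le\sum_{l=1}^L2^{-l}\sqrt{2\ln(n_l\wedge k)}\le C\ln\ln(16k).$$
Conversely, let $m\in\{0,\dots,L\}$ be the largest integer such that $n_1\cdots n_m\le k$. Fixing the last $L-m$ factors gives a set of cardinality at most $k$ and width at least $m/C$. Since $\ln k\le4^{m+1}$, we have $\ln\ln(16k)\le C(1+m)$, which completes the proof. ∎
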